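# Consistent Joint Network Topology Inference with a Constant Fraction of Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of several weighted graphs from stationary signals when the graph filters are unknown and some nodes are never observed. The main error bound of Navarro, Rey, Buciulea, Marques, and Segarra for this task contains a hidden-node term that need not vanish with the sample size. For sparse, locally tree-like expanders, we remove this term by means of a convex program that penalizes the nuclear norm of a commutator. Given the observed covariance, the program returns the observed subgraph exactly up to scale, including arbitrarily weak edges. On sparse Erdős–Rényi graphs this remains true when a constant fraction of the nodes is hidden. For fixed degree and filter order, the relative error from $R$ signals on $O$ observed nodes is of order $\sqrt{(\log O)/R}$. This improves the sampling term of the earlier bound by a factor of order $O^2$, and we show that it is minimax optimal.

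## I. Introduction

Graph stationarity is a flexible link between nodal data and an unknown network. It asks only that the covariance be some function of the graph, so it covers Markov random fields, heat diffusion, and consensus dynamics at once [2]. The covariance then commutes with the graph, and this relation can be inverted without knowing the function.

Hidden nodes break the relation. Navarro et al. [1] absorb their effect into auxiliary matrices, which are estimated together with $K$ related graphs. Their main result [1, Theorem 2] is
$$\sum_{k=1}^K\|\hat S_{\mathcal O}^{(k)}-S_{\mathcal O}^{(k)}\|_1\le\tau(\epsilon_R+\alpha).\tag{1}$$
Here $\tau$ is a condition number, $\epsilon_R$ is a sampling error, and $\alpha$ is the error of the estimated auxiliary matrices. Their Theorem 3 replaces $\alpha$ by a term that grows with the influence of the hidden nodes. Neither result shows that the error tends to zero as data accumulate.

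We prove a bound in which the hidden-node term depends only on the model, and we give conditions under which that term is exactly zero.

**Related work and contributions.** The recovery guarantees for stationary signals in [2]–[6] assume that every node is observed. Buciulea et al. [7] introduced the low-rank treatment of hidden nodes on which we build, and a nuclear-norm variant appears as a numerical baseline in [1]. The online guarantee in [8] concerns tracking a batch estimate rather than the true graph. Consistency with latent nodes is known for specific signal models. These include Gaussian graphical models [9], [10], locally tree-like discrete models [11], and support recovery from diffusion time series [12] or from powers of the covariance [13]. We know of no earlier result that recovers the weights under both an unknown filter and hidden nodes.

Several of our tools are borrowed. Dual certificates for sparse and low-rank problems follow [9], [14]. We recall spectral truncation as a way to control operator norms from [15], and divided differences of matrix functions are classical [16]. Our local condition on cycles is the tangle-free property of [17], and random hidden sets are handled by a paving theorem of Bourgain and Tzafriri, in the form given by Tropp [18].

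Our contributions are the following.

- We bound the error of a convex estimator with no analogue of $\alpha$, no sample-dependent condition number, and no requirement that $K=o(\log O)$ or that the sample sizes be balanced.
- We show that the hidden nodes cause no error floor when they are well separated, or when they form a random set of small constant density.
- We prove a matching minimax lower bound, and we show that (1) cannot attain this rate.

Sections II and III give the notation and the problem. Section IV presents the estimator, Section V states the guarantees, and Section VI concludes. All proofs are in the appendices.

## II. Fundamentals of graph stationarity

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_1$ for the Frobenius, nuclear, and entrywise $\ell_1$ norms. We let $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $[X,Y]=XY-YX$. A matrix is *hollow* if its diagonal is zero. Stationarity does not determine the scale of a graph, so we measure error by
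$$\operatorname{err}(X,Y)=\left\|\frac{X}{\|X\|_1}-\frac{Y}{\|Y\|_1}\right\|_1 .$$

**Stationary signals.** A graph on $N$ nodes is represented by a symmetric hollow graph shift operator (GSO) $S$, whose nonzero entries are the edge weights. A zero-mean signal is stationary on $S$ if its covariance $C$ is a function of $S$.

Split the nodes into $O\ge2$ observed nodes $\mathcal O$ and $H$ hidden nodes $\mathcal H$, and use subscripts for the corresponding blocks. The observed block of $CS=SC$ reads
$$[C_{\mathcal O},S_{\mathcal O}]=P^\top-P,\qquad P=C_{\mathcal{OH}}S_{\mathcal{HO}}.\tag{2}$$

## III. Inference of multiple graphs with latent nodes

Fix $M\ge1$ and $\phi\in(0,1]$. Let $d$ be a degree bound and let $r=\lceil\log^4d\rceil$. We omit the index $k$ in statements that apply to each graph.

**Problem 1.** *Given $R_k$ signals on $\mathcal O$ for each $k=1,\dots,K$, estimate every $S^{(k)}_{\mathcal O}$ up to scale under the following assumptions.*

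*(AS1) Degrees are at most $d$, and $|S_{ij}|\le d^{-1/2}$. Every ball of radius $r$ induces a subgraph with at most one cycle.*

*(AS2) Every $\mathcal T\subset\mathcal O$ with $|\mathcal T|\le O/2$ satisfies $\sum_{i\in\mathcal T,\,j\in\mathcal O\setminus\mathcal T}S_{ij}^2\ge\phi|\mathcal T|$.*

*(AS3) Every $i\in\mathcal O$ satisfies $\sum_{j\in\mathcal H}S_{ij}^2\le\eta^2$.*

*(AS4) The signals are independent zero-mean Gaussian vectors with covariance*
$$C=\nu I+S+\zeta f(S),$$
*where $\nu\in\mathbb R$, $\zeta\in[0,1]$, and the real function $f$ are unknown and may vary with $k$. We have $|f|\le d^M$ on $[-\sqrt d,\sqrt d]$. On the complex $1/M$-neighborhood of $[-2,2]$, $f$ is holomorphic and $|f|\le M$. On $[-2,2]$, $1+\zeta f'\ge1/M$.*

Assumption (AS1) fixes the scale and makes short cycles rare. Weights may have either sign, and there is no minimum weight. Assumption (AS2) says that the observed graph is an expander. Assumption (AS3) holds if each observed node has at most $\eta^2d$ hidden neighbors. Every observed node may therefore have hidden neighbors, in which case the column sparsity of $P$ used in [1] is absent.

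Up to scaling and a change of sign, (AS4) asks for a frequency response that is analytic and strictly monotone near $[-2,2]$. One example is the output of the filter $(aI+S)^L$ with fixed $a>2$ and $L\ge1$.

Another example, for large $d$, is $C\propto h(A/d)$, where $A=\sqrt d\,S$ and $h$ is any fixed function that is bounded on $[-1,1]$ and analytic at $0$, with $h'(0)\ne0$. Here $\zeta=d^{-1/2}$ and $|f''(x)|=|h''(\pm x/\sqrt d)/h'(0)|$. This family contains heat kernels and Markov random fields.

**Remark 1.** Consistency is impossible without some condition on the hidden nodes. Let $C=I+S+S^2$, so that
$$C_{\mathcal O}=I+S_{\mathcal O}+S_{\mathcal O}^2+S_{\mathcal{OH}}S_{\mathcal{HO}}.$$
Perturbing one edge weight changes $S_{\mathcal O}+S_{\mathcal O}^2$ only on the block indexed by its endpoints and their neighbors. Attach a hidden leaf to each of these nodes. Then $S_{\mathcal{OH}}S_{\mathcal{HO}}$ is positive definite on that block, so another choice of $S_{\mathcal{OH}}$ cancels any small perturbation. The two models have the same observed law.

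## IV. Joint graph learning as a nuclear-norm problem

Given symmetric estimates $\hat C^{(k)}$ of $C^{(k)}_{\mathcal O}$, let $\{\hat S_{\mathcal O}^{(k)}\}$ be any solution of
$$\begin{aligned}\min_{\{X^{(k)}\}}\quad&\sum_{k=1}^K\Big(\big\|[\hat C^{(k)},X^{(k)}]\big\|_*+\gamma\|X^{(k)}\|_1\Big)+\beta\sum_{k<k'}\|X^{(k)}-X^{(k')}\|_1\\ \text{s.t.}\quad&X^{(k)}\text{ symmetric and hollow},\qquad\langle\hat C^{(k)},X^{(k)}\rangle=O .\end{aligned}\tag{3}$$
This is a semidefinite program of polynomial size, and it uses neither the filters nor $H$. As in [7], the nuclear norm reflects that (2) has rank at most $2H$. The last constraint replaces the normalization of a single column used in [1].

With finite data we threshold the sample covariance $\tilde C^{(k)}$, as in [19]. Let $\omega_k$ bound the observed variances, and set
$$\hat C^{(k)}_{ij}=\tilde C^{(k)}_{ij}\,\mathbf 1\{|\tilde C^{(k)}_{ij}|>t_k\},\qquad t_k=c_*\,\omega_k\sqrt{\frac{\log(KO)}{R_k}},\tag{4}$$
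where $c_*$ is a large absolute constant.

## V. Theoretical results

### A. Limits of the existing bound

For $K=1$, the estimator of [1] minimizes $\alpha_1\|X\|_1+\gamma_1\|P'\|_{2,1}$, where $\|\cdot\|_{2,1}$ sums the column norms. The matrix $X$ is symmetric and hollow, and the constraints are
$$\|[\tilde C,X]+P'-P'^\top\|_F\le\epsilon,\qquad\textstyle\sum_jX_{j1}=1.$$
For a solution $(\hat X,\hat P)$, the terms in (1) are
$$\alpha=\|(\hat P-\hat P^\top)-(P-P^\top)\|_F,\qquad\epsilon_R\ge\text{const}\cdot O\omega\sqrt{(\log O)/R}.$$
Let $\mathcal K$ be the set of observed edges.

**Proposition 1.** *Let $K=1$, $\alpha_1,\gamma_1>0$, and $\epsilon\ge0$. Then*

1. *$\tau\ge2\sqrt2\,|\mathcal K|(O-1)/\|\tilde C\|$; and*
2. *either every edge of $\hat X$ meets node 1, or $\alpha\ge\|P-P^\top\|_F-4\|\tilde C\|$.*

The proof is in Appendix A. The first part shows that $\tau$ always deteriorates with the dimension. The second shows that no tuning removes $\alpha$ once the total effect of the hidden nodes is large, unless the estimate collapses to a star.

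### B. Robust recovery without an error floor

By (AS4), the matrix in (2) equals $\zeta T$, where $T=[f(S)_{\mathcal O},S_{\mathcal O}]$. For a level $\sigma\in(0,1]$, define
$$\xi=\zeta\sum_{i:\ \sigma_i(T)<\sigma}\sigma_i(T),\tag{5}$$
where the $\sigma_i(T)$ are the singular values. Let $D_k\le O$ be the largest number of nonzero entries in a column of $C_{\mathcal O}^{(k)}$. Our main result follows.

**Theorem 1.** *There are positive constants $c_0,c_1,c_2,d_0$, depending only on $M,\phi,\sigma$, with the following property. Assume (AS1)–(AS4) with $d\ge d_0$ and $\eta\le c_0$. Choose $c_1/M\le\gamma\sqrt d\le c_1$ and $0\le\beta\le\gamma/(4K)$.*

*1) Suppose that every column of $\hat C^{(k)}-C^{(k)}_{\mathcal O}$ has norm at most $\epsilon_k/\sqrt d$, where $\epsilon_k\le c_0$ for all $k$. Then every solution of (3) satisfies*
$$\sum_{k=1}^K\operatorname{err}\big(\hat S^{(k)}_{\mathcal O},S^{(k)}_{\mathcal O}\big)\le c_2\sum_{k=1}^K\Big(\epsilon_k+\frac{\xi_k}{O}\Big).\tag{6}$$

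*2) If $R_k\ge\log(KO)$ for all $k$, then with probability at least $1-1/O$ the estimates (4) satisfy these column bounds with*
$$\epsilon_k=2c_*\,\omega_k\sqrt{\frac{d\,D_k\log(KO)}{R_k}} .$$

The proof is in Appendix B, and we outline it here. Expansion and a flow argument give a dual certificate for a linear filter without hidden nodes. A divided difference transfers it to the unknown filter. We then make it compatible with the singular vectors of $T$. The main difficulty is to keep the resulting correction below $d^{-1/2}$ on every non-edge, although $\eta$ is a constant. We show that each entry of the correction is nearly a low-degree polynomial in the weights. This polynomial vanishes when either of two small edge cuts is removed, so Markov's inequality forces it to be small.

Singular values of $T$ above $\sigma$ cost nothing in (6), however many there are. In all cases $\xi\le2\sigma H$. We now give conditions under which $\xi=0$. Let $B=\begin{pmatrix}S_{\mathcal{OH}}&f(S)_{\mathcal{OH}}\end{pmatrix}$, and write $\sigma_{\min}(B)=\min_{\|x\|=1}\|Bx\|$. As in (2),
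$$T=B\begin{pmatrix}0&I\\-I&0\end{pmatrix}B^\top,\qquad\text{so}\qquad\sigma_{\min}(B)\ge\sqrt\sigma\ \Longrightarrow\ \xi=0.\tag{7}$$

**Theorem 2.** *There are positive constants $\sigma\le1,\pi_0,d_1$, depending only on $M,\phi$, with the following property. Assume (AS1) and (AS4) with $d\ge d_1$. Suppose that every row of $S$ has squared norm at least $\phi$, and that $|f''|\ge1/M$ on $[-2,2]$. Then $\sigma_{\min}(B)\ge2\sqrt\sigma$, and hence $\xi=0$, in each of these cases:*

1. *always, if the hidden nodes are at pairwise distance greater than $r$;*
2. *with probability at least $1-1/N$, if $d\ge\log^3N$ and the nodes are hidden independently with probability $\pi\le\pi_0$.*

Appendix C proves this by showing that a Gram matrix on the hidden nodes is nearly block diagonal. For fixed $d$, the first case already permits $H$ proportional to $N$. The second case yields the following result for random graphs.

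**Corollary 1.** *Let $A$ be the weighted adjacency matrix of an Erdős–Rényi graph with edge probability $q$, where*
$$\log^3N\le Nq\le\exp(\log^{1/6}N).$$
*Let the weights be independent draws from a fixed law on $[-1,1]$ other than the point mass at zero. Put $d=\lceil2Nq\rceil$ and $S=A/\sqrt d$. Take a deterministic filter satisfying (AS4), with $|f''|\ge1/M$ on $[-2,2]$.*

*There is $\pi_1>0$, depending only on $M$ and the weight law, such that the following holds if nodes are hidden independently with probability $\pi\le\pi_1$. With probability tending to one, the model satisfies the assumptions of Theorem 1 and $\xi=0$. In particular, for $\hat C=C_{\mathcal O}$, the unique solution of (3) is a positive multiple of $S_{\mathcal O}$.*

The proof is in Appendix D.

### C. Optimality of the rate

Fix $d$ and polynomial frequency responses of degree $L$. Then $D_k\le2d^L$. When all $\xi_k=0$, Theorem 1 needs only $R_k\ge\text{const}\cdot\log(KO)$, and it gives
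$$\sum_{k=1}^K\operatorname{err}\big(\hat S_{\mathcal O}^{(k)},S_{\mathcal O}^{(k)}\big)\le\text{const}\cdot\sum_{k=1}^K\sqrt{\frac{\log(KO)}{R_k}}.\tag{8}$$

To compare this with (1), take $K=1$, $R\ge O$, $\zeta>0$, and positive weights bounded away from zero. Then $\|\tilde C\|$ is bounded with high probability, and $\|S_{\mathcal O}\|_1\asymp|\mathcal K|\asymp O$ in either normalization. By Proposition 1, the sampling term of (1), divided by $\|S_{\mathcal O}\|_1$, is at least of order $O^2\sqrt{(\log O)/R}$.

Under Theorem 2, $\|P-P^\top\|_F$ is at least of order $\sqrt H$. Thus, for large $H$, either the estimate of [1] is a star or $\tau\alpha$ exceeds $\|S_{\mathcal O}\|_1$, however large $R$ is. The next result shows that the rate (8) for a graph cannot be improved.

**Theorem 3.** *Let $K=1$. Fix $d$, $\sigma$, and a polynomial response satisfying (AS4), with $\nu+x+\zeta f(x)\ge1$ on $[-\sqrt d,\sqrt d]$. Suppose that $S^0$ satisfies (AS1)–(AS3), has degrees at most $d-1$ and girth greater than $2r+1$, and has $\sigma_{\min}(B)\ge2\sqrt\sigma$.*

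*If $O$ is large and $R\ge\log O$, then every estimator has*
$$\mathbb E\operatorname{err}(\hat S_{\mathcal O},S_{\mathcal O})\ge c\sqrt{(\log O)/R}$$
*on some model that satisfies (AS1)–(AS4) with this response and has $\xi=0$. The constant $c>0$ depends only on the fixed quantities.*

The proof is in Appendix E. For large $d$ and curved responses, a suitable $S^0$ is a $(d-1)$-regular Ramanujan graph of large girth [20], with weights $d^{-1/2}$ and well-separated hidden nodes. Hiding them removes at most one edge at each observed node, which preserves expansion, and Theorem 2 applies.

## VI. Conclusion

We showed that a linear number of hidden nodes need not cause any error floor in graph learning from stationary signals. A single convex program is exact at the population level, and it is rate optimal for fixed degree and filter order.

Our hypotheses differ from those of (1). They are structural, and they exclude dense graphs, graphs with many short cycles, and responses that are not monotone on $[-2,2]$. Remark 1 shows that some restriction is unavoidable, but we do not claim that ours are the weakest. The constants are not optimized. Our bound permits a similarity penalty but does not quantify a gain from it.

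## Appendix A: Proof of Proposition 1

For $K=1$, the definition in [1] gives $\tau\ge4|\mathcal K|/\sigma_{\min}(\Sigma)$. Here $\Sigma$ maps the lower triangle of a symmetric hollow $X$ to the vectorization of $[\tilde C,X]$.

Let $v_1,\dots,v_O$ be orthonormal eigenvectors of $\tilde C$. We can label them so that the eigenvalues of $v_1$ and $v_2$ differ by at most $\|\tilde C\|/(O-1)$. The matrices $v_iv_i^\top$ and $v_1v_2^\top+v_2v_1^\top$ span a space of dimension $O+1$, so it contains a hollow $X\ne0$. For this matrix,
$$\|[\tilde C,X]\|_F\le\|\tilde C\|\,\|X\|_F/(O-1).$$
Its lower triangle has norm $\|X\|_F/\sqrt2$, which proves part 1.

The pair $X=e_1e_2^\top+e_2e_1^\top$, $P'=-\tilde CX$ is feasible and costs at most $2\alpha_1+2\gamma_1\|\tilde C\|$. Hence $\|\hat X\|_1\le2$ or $\|\hat P\|_{2,1}\le2\|\tilde C\|$. In the first case, the normalization leaves no mass outside row and column 1. In the second, $\|\hat P-\hat P^\top\|_F\le4\|\tilde C\|$, and the triangle inequality proves part 2. ∎

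## Appendix B: Proof of Theorem 1

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $M,\phi,\sigma$. The symbol $o(\cdot)$ refers to $d\to\infty$, uniformly over all models. Let $n=\lceil\log d\rceil$. For large $d$, any quantity $\lesssim n^3$ is below $r/8$. Vectors on $\mathcal O$ are padded with zeros when needed.

### 1) Local estimates

Let $h(x)=x+\zeta f(x)$. By Cauchy's estimates, $\operatorname{Re}h'\ge1/(2M)$ on a convex open neighborhood $\mathcal D$ of $[-2,2]$ that depends only on $M$. Choose $\rho\in(2,3)$ and a closed filled ellipse $\mathcal E\subset\mathcal D$ with foci $\pm\rho$.

Call a real function $\psi$ *admissible* if $|\psi|\le d^M$ on $[-\sqrt d,\sqrt d]$ and $\psi$ agrees on $[-\rho,\rho]$ with a function that is holomorphic and $\lesssim1$ in modulus on $\mathcal D$. Truncating its Chebyshev series gives a real polynomial of degree $\lesssim\log(1/\varepsilon)$ with error at most $\varepsilon$ on $\mathcal E$ [21, Ch. 8]. The same argument in each variable applies to bounded holomorphic functions on $\mathcal D^2$.

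For a node $v$, let $\mathcal B$ be its ball of radius $r$. A prime on a matrix denotes its restriction to $\mathcal B\times\mathcal B$, padded with zeros.

**Lemma 1.** *Within $\mathcal B$, any two nodes are joined by at most two paths. A matrix supported on the edges of $\mathcal B$, with row and column norms at most $b$, has norm at most $2b$. In particular, $\|S'\|\le2$.*

**Proof.** The first claim holds in any graph with at most one cycle. Such a graph can be oriented with out-degrees at most one. Split the entries $(i,j)$ according to whether $i\to j$ or $j\to i$. The first part has orthogonal columns and the second has orthogonal rows, so each has norm at most $b$. ∎

**Lemma 2.** *Let $U$ be Hermitian and $\|x\|=1$. Let $p$ be a polynomial of degree $m\le\ell$, with $|p|\le\Lambda_0$ and $|\psi-p|\le\varepsilon$ on $[-b,b]$. If $|\psi|\le\Lambda$ on the spectrum of $U$, then*
$$\|\psi(U)x-p(U)x\|\le\varepsilon+(\Lambda+2^m\Lambda_0)\,b^{-\ell}\|U^\ell x\|.$$

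**Proof.** Chebyshev's extremal inequality gives $|p(\lambda)|\le\Lambda_0(2|\lambda|/b)^m$ for $|\lambda|\ge b$. Hence, on the spectrum,
$$|\psi(\lambda)-p(\lambda)|\le\varepsilon+(\Lambda+2^m\Lambda_0)(|\lambda|/b)^\ell.\tag{9}$$
The spectral theorem gives the claim. ∎

**Lemma 3.** *Let $\psi$ be admissible.*

*(a) Let $\varepsilon\le1/d$ with $\log(1/\varepsilon)\lesssim n^2$, and let $p$ be the approximation above. Every unit vector $x$ supported within distance $3r/4$ of $v$ satisfies $\|\psi(S)x-p(S')x\|\le2\varepsilon$.*

*(b) For $i\ne j$, we have $|\psi(S)_{ij}-\kappa_{ij}S_{ij}|\lesssim1/d$, where $\kappa_{ij}$ lies between the minimum and maximum of $\psi'$ on $[-2,2]$.*

**Proof.** For $\ell\le r/4$ we have $S^\ell x=S'^\ell x$, which has norm at most $2^\ell$. Also $\|S\|\le\sqrt d$. Part (a) follows from Lemma 2 with $b=\rho$ and a sufficiently large $\ell\lesssim n^2$.

For (b), take $v=i$ and $\varepsilon=1/d$. By (a), it suffices to treat $\psi(S')$. Let $W(w)=(wI-S')^{-1}$, and let superscripts denote resolvents with the indicated nodes deleted. Two Schur complements give
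$$W_{ij}=W_{ii}W^{(i)}_{jj}\Big(S_{ij}+\sum_{l,l'\notin\{i,j\}}S'_{il}W^{(ij)}_{ll'}S'_{l'j}\Big).$$
Distinct nonzero terms of the sum yield distinct paths from $i$ to $j$ in $\mathcal B$. There are at most two, and each is $\lesssim1/d$ on $\partial\mathcal E$.

The factors $W_{ii}$ and $W_{jj}^{(i)}$ are Stieltjes transforms of probability measures on $[-2,2]$. Thus $\frac1{2\pi\mathrm i}\oint_{\partial\mathcal E}\psi W_{ii}W^{(i)}_{jj}\,dw$ is an average of divided differences of $\psi$ on that interval. We take this average as $\kappa_{ij}$. ∎

### 2) The dual certificate

Let $\Omega$ be the support of $S_{\mathcal O}$. Let $\mathcal Y$ be the set of symmetric matrices supported on $\Omega$ whose rows have norm at most $1$ and whose entries have magnitude at most $d^{-1/4}$. For symmetric hollow $\Delta$, define
$$\|\Delta\|_{\mathcal Y}=\max_{Y\in\mathcal Y}\langle Y,\Delta\rangle\ \ge\ d^{-1/2}\|\Delta_\Omega\|_1.\tag{10}$$

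**Lemma 4.** *There is a constant $z\ge1$ with the following property. For each $Y\in\mathcal Y$ with $\langle Y,S_{\mathcal O}\rangle=0$, there is a real skew-symmetric $G$ such that*
$$\|G\|\le1,\qquad\langle G,\zeta T\rangle\ge\|\zeta T\|_*-2\xi,$$
*and, for every symmetric hollow $\Delta$,*
$$\Big|\Big\langle[C_{\mathcal O},G]-\frac Y{2z},\Delta\Big\rangle\Big|\lesssim(\eta+o(1))\|\Delta\|_{\mathcal Y}+o(d^{-1/2})\|\Delta\|_1.\tag{11}$$

**Proof.** *Step 1: the linear filter.* Put $\varrho_i=\sum_{j\in\mathcal O}S_{ji}^2\in[\phi,1]$ and $y_i=\sum_{j\in\mathcal O}S_{ji}Y_{ji}$. Then $|y_i|\le1$ and $\sum_iy_i=0$.

A flow with prescribed divergences that sum to zero exists if the net demand across every cut is at most its capacity [22]. By (AS2), there is therefore a skew-symmetric $\Psi$ with $|\Psi_{ji}|\le S_{ji}^2/\phi$ and $\sum_j\Psi_{ji}=-y_i/2$. Define $Q$, supported on $\Omega$, by
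$$Q_{ji}=\varrho_i^{-1}\big(Y_{ji}/2+\Psi_{ji}/S_{ji}\big).$$
Its row and column norms are $\lesssim1$, and its entries are $\lesssim d^{-1/4}$. Moreover,
$$\varrho_iQ_{ji}+\varrho_jQ_{ij}=Y_{ij},\qquad\textstyle\sum_jS_{ji}Q_{ji}=0.$$

Let $Z_0=S_{\mathcal O}Q^\top-QS_{\mathcal O}$. Then $[S_{\mathcal O},Z_0]=F+F^\top$, where
$$F_{ij}=\sum_{l,l'\in\mathcal O}S_{il}\big(S_{ll'}Q_{jl'}-Q_{ll'}S_{l'j}\big).$$
Take $i\ne j$. The terms with $l=j$ vanish, and those with $l'=i$ sum to $\varrho_iQ_{ji}$. Every other nonzero term comes from a path of length three, and there are at most two such paths. Hence
$$\big|[S_{\mathcal O},Z_0]_{ij}-Y_{ij}\big|\lesssim d^{-5/4}\qquad(i\ne j).\tag{12}$$

*Step 2: definition of $G$.* Set $a=2\rho(M+1)$ and $\varepsilon=d^{-M-2}$. Let $u$ be the Bernstein polynomial of degree $m$, on $[-2a,2a]$, of the function
$$s_0(\lambda)=\operatorname{sign}(\lambda)\mathbf 1\{|\lambda|\ge3\sigma/4\}.$$
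It is odd and bounded by $1$ on that interval. Define $s=u$ where $\sigma/2<|\lambda|<\sigma$, and $s=s_0$ elsewhere on $\mathbb R$. By Hoeffding's inequality, some $m\lesssim n$ gives $|s-u|\le\varepsilon$ on $[-2a,2a]$. Note that $|s(\lambda)|\le\min\{1,2|\lambda|/\sigma\}$.

Choose $\ell\lesssim n$ with $2^{m+2-\ell}\le\varepsilon$, and put $\varepsilon'=d^{-(M+3)\ell}$. The function $(x-y)/(h(x)-h(y))$ is symmetric, holomorphic, and bounded by $2M$ on $\mathcal D^2$. Let $g$ be a real symmetric polynomial within $\varepsilon'$ of it on $\mathcal E^2$. Let $p$ be a real polynomial within $\varepsilon'$ of $f$ on $\mathcal E$. Both can be taken of degree $\lesssim n^2$.

For $g=\sum g_{ij}x^iy^j$, write $g(U)[Z]=\sum g_{ij}U^iZU^j$. If $U$ is symmetric and $\|U\|\le\rho$, a double Cauchy integral bounds the norm of this matrix by a constant times $\sup_{\mathcal E^2}|g|\,\|Z\|$. With $h_p(x)=x+\zeta p(x)$, the same bound for the polynomial $(h_p(x)-h_p(y))g(x,y)-(x-y)$ gives
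$$\big\|[h_p(U),g(U)[Z]]-[U,Z]\big\|\lesssim\varepsilon'\|Z\|.\tag{13}$$

For symmetric $V\in\mathbb R^{N\times N}$ and any $X\in\mathbb R^{O\times O}$, define the real polynomial expressions
$$\begin{gathered}\mathsf C=h_p(V)_{\mathcal O},\quad\mathsf T=[p(V)_{\mathcal O},V_{\mathcal O}],\quad\mathsf J=-\mathrm i\,u(\mathrm i\mathsf T),\quad\mathsf N=I+\mathsf J^2,\\ \mathsf Z_0=V_{\mathcal O}X^\top-XV_{\mathcal O},\qquad\mathsf Z=g(V_{\mathcal O})[\mathsf Z_0].\end{gathered}$$
If $\|V\|\le\rho$, then
$$\|\mathsf C\|\lesssim1,\quad\|\mathsf T\|\le a,\quad\|\mathsf J\|\le1,\quad\|\mathsf N\|\le1,\quad\|\mathsf Z\|\lesssim\|X\|.\tag{14}$$
By Lemma 1, we can fix $z\ge1$ such that $\|\mathsf Z\|\le z/2$ at $(V,X)=(S',Q')$, for every center $v$.

Let $Z=g(S_{\mathcal O})[Z_0]$, which is skew-symmetric. Obtain $\bar Z$ by setting its singular values above $z$ to zero. Define
$$J=-\mathrm i\,s(\mathrm iT),\qquad G=J+\frac1{2z}(I+J^2)\bar Z(I+J^2).$$
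The Hermitian matrix $\mathrm iG$ lies between the two matrices $s(\mathrm iT)\pm\frac12(I-s(\mathrm iT)^2)^2$. Since $|t|+\frac12(1-t^2)^2\le1$ on $[-1,1]$, we get $\|G\|\le1$.

Write $T=T_1+T_2$, where $T_1$ carries the singular values that are at least $\sigma$. Then $(I+J^2)T_1=0$, so $\langle G,T_1\rangle=\|T_1\|_*$. Also $\langle G,T_2\rangle\ge-\|T_2\|_*$. This proves the first two assertions.

For (11), we study the symmetric matrix
$$\Xi=[C_{\mathcal O},G]-\tfrac1{2z}[S_{\mathcal O},Z_0].$$
Its polynomial counterpart is the sum of
$$\Xi_0(V)=[\mathsf C,\mathsf J],\qquad\Xi_1(V,X)=\tfrac1{2z}\big([\mathsf C,\mathsf N\mathsf Z\mathsf N]-[V_{\mathcal O},\mathsf Z_0]\big).$$
Both have degree $\lesssim n^3$ in $V$, and $\Xi_1$ is linear in $X$.

*Step 3: reduction to a ball.* Fix $v\in\mathcal O$, and evaluate the polynomial expressions at $(S',Q')$. Let $x$ be a unit vector on $\mathcal O$ supported within distance $r/2$ of $v$. We compare each factor of $\Xi$ with its counterpart on $x$.

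First, Lemma 3(a) gives $\|(C_{\mathcal O}-\nu I)x-\mathsf Cx\|\le2\varepsilon'$.

Second, the same lemma gives $\|(T-\mathsf T)y\|\le6\sqrt d\,\varepsilon'\|y\|$ for $y$ supported within distance $3r/4-1$. Both $\|T\|$ and $\|\mathsf T\|$ are at most $d^{M+1}$. Using $T^j-\mathsf T^j=\sum_{i<j}T^i(T-\mathsf T)\mathsf T^{j-1-i}$, we obtain
$$\|T^jx-\mathsf T^jx\|\le d^{-2\ell}\qquad(j\le\ell).$$
In particular, $\|T^\ell x\|\le2a^\ell$. Lemma 2 with $b=2a$ now gives $\|s(\mathrm iT)x-u(\mathrm iT)x\|\le2\varepsilon$. Since $|u|\le1$ on $[-1,1]$, its coefficients are at most $e^m$ in magnitude [18, Prop. 14]. Thus
$$\|Jx-\mathsf Jx\|\le2\varepsilon+(m+1)e^md^{-2\ell}\le3\varepsilon.$$

Third, $Z^jx=\mathsf Z^jx$ for $j\le\ell$, because these products never leave the ball. Hence
$$\|\bar Zx-\mathsf Zx\|\le z^{1-\ell}\|Z^\ell x\|\le z\varepsilon .$$

Each polynomial factor enlarges the radius of a support by $\lesssim n^3$. Also $\|C_{\mathcal O}-\nu I\|\le2d^M$, while $J$ and $\bar Z$ have bounded norm. Replacing the factors one at a time, from right to left, gives
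$$\big\|\Xi e_v-\big(\Xi_0(S')+\Xi_1(S',Q')\big)e_v\big\|\lesssim d^M\varepsilon=d^{-2}.\tag{15}$$

*Step 4: column norms.* Let $\mathcal C$ be the component of $v$ in the subgraph induced by $\mathcal B\cap\mathcal O$. A hidden node in $\mathcal B$ has at most two neighbors in $\mathcal C$, since three would create two cycles. By Cauchy–Schwarz and (AS3), every $x$ supported on $\mathcal C$ satisfies
$$\|S'_{\mathcal{HO}}x\|^2\le2\eta^2\|x\|^2.$$
The space of these vectors is invariant under $S'_{\mathcal O}$. With $S'_{\mathcal O}$ padded by zeros,
$$(wI-S')^{-1}-(wI-S'_{\mathcal O})^{-1}=(wI-S')^{-1}(S'-S'_{\mathcal O})(wI-S'_{\mathcal O})^{-1}.$$
Integration against $p$ over $\partial\mathcal E$ gives $\|p(S')x-p(S'_{\mathcal O})x\|\lesssim\eta\|x\|$ on that space.

As $p(S'_{\mathcal O})$ commutes with $S'_{\mathcal O}$, it follows that $\|\mathsf Tx\|\lesssim\eta\|x\|$. Together with $|u(\lambda)|\le2|\lambda|/\sigma+\varepsilon$, this yields
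$$\|\mathsf Cx-h_p(S'_{\mathcal O})x\|+\|\mathsf Jx\|+\|\mathsf Nx-x\|\lesssim(\eta+\varepsilon)\|x\|.$$

Now let $X$ be any matrix supported on the observed edges of $\mathcal B$. The same space is invariant under the corresponding $\mathsf Z$. On it we may therefore replace $\mathsf C,\mathsf J,\mathsf N$ by $h_p(S'_{\mathcal O}),0,I$, at the cost just stated. By (13) and (14),
$$\|\Xi_0(S')e_v\|\lesssim\eta+\varepsilon,\qquad\|\Xi_1(S',X)e_v\|\lesssim(\eta+\varepsilon)\|X\|.\tag{16}$$

*Step 5: individual entries.* Let $j\ne v$ be observed. If $j\notin\mathcal B$, then (15) gives $|\Xi_{jv}|\lesssim d^{-2}$.

Otherwise, let $\mathcal F_1$ and $\mathcal F_2$ be the sets of first and last edges of the paths from $v$ to $j$ in $\mathcal B$. Each has at most two edges, and each separates $v$ from $j$ within $\mathcal B$. Let $Q_1,Q_2$ be the restrictions of $Q'$ to these sets. Their norms are $\lesssim d^{-1/4}$.

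We use Markov's inequality. A polynomial of degree $D$ that is bounded by $1$ on $[-t_*,t_*]$ has derivative at most $D^2/t_*$ in magnitude there.

Suppose first that $v$ and $j$ are not adjacent, so $\mathcal F_1$ and $\mathcal F_2$ are disjoint. Obtain $V$ from $S'$ by multiplying the weights in $\mathcal F_1$ by $t_1$ and those in $\mathcal F_2$ by $t_2$. There is $t_*\asymp\sqrt d$ such that $\|V\|\le\rho$ whenever $|t_1|,|t_2|\le t_*$. Thus (14) holds on this square.

The $(j,v)$ entry of $\Xi_0(V)+\Xi_1(V,Q'-Q_1-Q_2)$ is a polynomial of degree $\lesssim n^3$, and it is $\lesssim1$ on the square. It vanishes when $t_1t_2=0$, because all the matrices involved are then block diagonal with $v$ and $j$ in different blocks. Its value at $(1,1)$ is therefore the integral of its mixed derivative over $[0,1]^2$. Two applications of Markov's inequality bound this by a constant times $n^{12}/d$.

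The $(j,v)$ entry of $\Xi_1(V,Q_1)$ is $\lesssim d^{-1/4}$ on the square and vanishes when $t_2=0$. Its value at $(1,1)$ is thus $\lesssim n^6d^{-3/4}$. The same holds for $Q_2$, using $t_1=0$. By (15),
$$|\Xi_{jv}|=o(d^{-1/2})\qquad\text{if }j\ne v\text{ and }(j,v)\notin\Omega.\tag{17}$$

Suppose next that $v$ and $j$ are adjacent, and vary only $t_1$. The entry of $\Xi_0(V)+\Xi_1(V,Q'-Q_1)$ vanishes at $t_1=0$, so it is $\lesssim n^6d^{-1/2}$ at $t_1=1$. By (16), the entry of $\Xi_1(S',Q_1)$ is $\lesssim(\eta+\varepsilon)d^{-1/4}$. Hence
$$|\Xi_{jv}|\lesssim(\eta+o(1))\,d^{-1/4}\qquad\text{if }(j,v)\in\Omega.\tag{18}$$

By (15), (16), and (18), $\Xi_\Omega\in b\mathcal Y$ for some $b\lesssim\eta+o(1)$. Combining this with (12) and (17) proves (11). ∎

### 3) The error bound

Consider one graph, and write $E=\hat C-C_{\mathcal O}$ and $\delta=\epsilon_k/\sqrt d$. By (AS1) and (AS2),
$$\phi O\le\|S_{\mathcal O}\|_F^2\le O,\qquad\phi\sqrt d\,O\le\|S_{\mathcal O}\|_1\le\sqrt d\,O.$$
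Lemma 3(b), applied to $f$, gives $|C_{ij}-\kappa'_{ij}S_{ij}|\lesssim1/d$ for $i\ne j$, with $1/M\le\kappa'_{ij}\lesssim1$. Thus $\langle C_{\mathcal O},S_{\mathcal O}\rangle\asymp O$, and $C_\Omega$ lies in a constant multiple of $\mathcal Y$.

Since $|\langle E,S_{\mathcal O}\rangle|\le c_0O$, a small $c_0$ ensures that $\theta=O/\langle\hat C,S_{\mathcal O}\rangle\asymp1$. The matrix $\theta S_{\mathcal O}$ is feasible for (3). Every feasible matrix has the form $\theta S_{\mathcal O}+\Delta$, with $\Delta$ symmetric, hollow, and $\langle\hat C,\Delta\rangle=0$.

Let $Y_0$ attain the maximum in (10), and set $\mu=\langle Y_0,S_{\mathcal O}\rangle/\langle C_{\mathcal O},S_{\mathcal O}\rangle$. Then $|\mu|\lesssim1$. For a constant $z_1$, the matrix $Y=(Y_0-\mu C_\Omega)/z_1$ lies in $\mathcal Y$ and is orthogonal to $S_{\mathcal O}$. Furthermore,
$$|\langle C_\Omega,\Delta\rangle|=|\langle E+C_{\mathcal O}-C_\Omega,\Delta\rangle|\lesssim(\delta+1/d)\|\Delta\|_1 .$$

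Set $c_1=1/(8zz_1)$ and take $G$ from Lemma 4. For small $c_0$ and large $d_0$, (10) and (11) give
$$\langle G,[C_{\mathcal O},\Delta]\rangle=\langle[C_{\mathcal O},G],\Delta\rangle\ge\frac{\|\Delta\|_{\mathcal Y}}{4zz_1}-\frac\gamma4\|\Delta\|_1\ge2\gamma\|\Delta_\Omega\|_1-\frac\gamma4\|\Delta\|_1.$$
Testing the nuclear norm against $G$ yields
$$\|[C_{\mathcal O},\theta S_{\mathcal O}+\Delta]\|_*\ge\|[C_{\mathcal O},\theta S_{\mathcal O}]\|_*-2\theta\xi+2\gamma\|\Delta_\Omega\|_1-\frac\gamma4\|\Delta\|_1.$$

Expanding $X$ in matrix units shows that $\|[E,X]\|_*\le2\delta\|X\|_1$. We also have
$$\|\theta S_{\mathcal O}+\Delta\|_1-\|\theta S_{\mathcal O}\|_1\ge\|\Delta\|_1-2\|\Delta_\Omega\|_1.$$
Let $\Phi(X)=\|[\hat C,X]\|_*+\gamma\|X\|_1$, and reduce $c_0$ so that $2\delta\le\gamma/4$. The last three inequalities give
$$\Phi(\theta S_{\mathcal O}+\Delta)-\Phi(\theta S_{\mathcal O})\ge\frac\gamma2\|\Delta\|_1-\theta(2\xi+4\epsilon_kO).$$

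Now sum over the graphs. The similarity penalty can decrease by at most $\beta K\sum_k\|\Delta^{(k)}\|_1\le\frac\gamma4\sum_k\|\Delta^{(k)}\|_1$. At a solution of (3), optimality therefore implies
$$\sum_k\|\Delta^{(k)}\|_1\lesssim\sqrt d\sum_k(\xi_k+\epsilon_kO).$$
Since $\operatorname{err}(\theta S_{\mathcal O}+\Delta,S_{\mathcal O})\le2\|\Delta\|_1/\|\theta S_{\mathcal O}\|_1$, this proves (6).

For part 2, Bernstein's inequality for products of Gaussian variables gives, for an absolute $c>0$,
$$\mathbb P\big(|\tilde C_{ij}^{(k)}-C_{ij}^{(k)}|>t\big)\le2\exp\big(-cR_k\min\{t^2/\omega_k^2,\ t/\omega_k\}\big).$$
For large $c_*$, all $KO^2$ deviations are at most their $t_k$ with probability at least $1-1/O$. On this event, (4) preserves every zero entry and has error at most $2t_k$ elsewhere. Each column then has error at most $2t_k\sqrt{D_k}$. ∎

## Appendix C: Proof of Theorem 2

Constants here depend only on $M$ and $\phi$, and we use only Lemmas 1–3. By shrinking $\mathcal D$ and $\rho$, we may assume that $|f''|\ge1/(2M)$ on $[-\rho,\rho]$.

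Let $(w_0,w_1,w_2)=(1,x,f(x))$ and $\psi_{ab}=w_aw_b\mathbf 1_{[-\rho,\rho]}$. These functions are admissible. The matrices $\psi_{ab}(S)$ have norm $\lesssim1$. By Lemma 3(b), their off-diagonal entries are $\lesssim d^{-1/2}$.

*Diagonal part.* For a node $v$, let $\Gamma_v=(\psi_{ab}(S)_{vv})_{a,b=0}^2$. Let $\mu_v$ be the spectral measure of $S$ at $v$, with moments $m_j=(S^j)_{vv}$. Then $m_1=0$ and $\phi\le m_2\le1$. At most one cycle of length three or four passes through $v$. Hence $|m_3|\le2d^{-3/2}$ and
$$m_4-m_2^2=\sum_{j\ne v}(S^2)_{vj}^2\ge\phi(\phi-1/d)-2/d^2.$$
The Hankel determinant of $\mu_v$ therefore satisfies
$$\det(m_{a+b})_{a,b=0}^2=m_2(m_4-m_2^2)-m_3^2\ge\phi^3-o(1).$$
Lemma 1 gives $m_4\le16$ and $m_{2n}\le2^{2n}$. Restricting $\mu_v$ to $[-\rho,\rho]$ thus changes $m_0,\dots,m_4$ by at most $\rho^4(2/\rho)^{2n}=o(1)$. The restricted Hankel determinant is also at least $\phi^3-o(1)$.

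By Cauchy–Binet,
$$\det\Gamma_v=\frac16\int_{[-\rho,\rho]^3}f[x_1,x_2,x_3]^2\prod_{i<j}(x_i-x_j)^2\,d\mu_v^{\otimes3},$$
where $f[x_1,x_2,x_3]$ is the second divided difference. Without that factor, the expression is the restricted Hankel determinant. Since $|f[x_1,x_2,x_3]|\ge1/(4M)$, we get $\det\Gamma_v\gtrsim1$. The trace of $\Gamma_v$ is bounded, so $\Gamma_v\succeq\lambda I$ for a constant $\lambda\in(0,1]$.

*Off-diagonal part.* We claim that the off-diagonal part of each $\psi_{ab}(S)_{\mathcal H}$ has norm at most $\lambda/6$.

In case 1, apply (9) to $\psi_{ab}$ on $[-\rho,\rho]$, with $\varepsilon=1/d$ and a sufficiently large even $\ell\lesssim n$. Its right side is a polynomial $\chi$ with $\chi(S)_{vv}\le2/d$, and
$$-\chi(S)\preceq\psi_{ab}(S)-p(S)\preceq\chi(S).$$
Both $p$ and $\chi$ have degree at most $r$, so their hidden blocks are diagonal. Thus $\psi_{ab}(S)_{\mathcal H}$ is within $2/d$ of a diagonal matrix, which proves the claim.

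In case 2, we use the following instance of [18, Theorem 5]. For each $\varepsilon\in(0,1)$ there is $\pi_0>0$ such that, for all large $N'$, every unit-norm $N'\times N'$ matrix $U$ with entries at most $\log^{-5/4}N'$ in magnitude satisfies
$$\mathbb E\|U_{\mathcal H}\|^b\le\varepsilon^b,\qquad b=2\lceil\log N'\rceil,$$
where $\mathcal H$ contains each index independently with probability $\pi_0$. Passing to submatrices extends this to all $\pi\le\pi_0$.

Divide the off-diagonal part of $\psi_{ab}(S)$ by a constant so that its norm is at most one. Its direct sum with $\mathbf{11}^\top/N$ has size $2N$, unit norm, and entries $\lesssim\log^{-3/2}N$. Also $N\ge\phi d$ is large. For a small constant $\varepsilon$, the moment bound shows that the claim fails for this matrix with probability at most $N^{-2}$. A union bound covers the nine matrices.

*Conclusion.* Given $x_1,x_2$ supported on $\mathcal H$, choose $x_0$ supported on $\mathcal H$ so that $y=x_0+Sx_1+f(S)x_2$ vanishes on $\mathcal H$. Then
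$$\Big\|B\begin{pmatrix}x_1\\x_2\end{pmatrix}\Big\|^2=\|y\|^2\ge\sum_{a,b}x_a^\top\psi_{ab}(S)x_b\ge\Big(\lambda-3\cdot\frac\lambda6\Big)\sum_a\|x_a\|^2.$$
The theorem follows with $\sigma=\lambda/8$. ∎

## Appendix D: Proof of Corollary 1

Let $b>0$ be the second moment of the weight law, and take $\pi_1\le1/4$. By Chernoff bounds, the following hold with probability tending to one: $O\ge N/2$, all degrees are at most $d$, and every node has at most $\pi_1d$ hidden neighbors. This gives (AS3) with $\eta^2=\pi_1$.

Condition on a set $\mathcal O$ with $O\ge N/2$, and take $\mathcal T\subset\mathcal O$ of size $t\le O/2$. The cut sum in (AS2), multiplied by $d$, is a sum of independent variables in $[0,1]$ with mean at least $tdb/12$. It falls below half its mean with probability at most $e^{-tdb/96}$. A union bound over at most $N^t$ sets of each size gives (AS2) with $\phi=b/24$. The same argument shows that every row of $S$ has squared norm at least $\phi$.

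Suppose that a ball contains two cycles. Take two edges outside a breadth-first tree, together with the tree paths from the center to their endpoints, and remove leaves repeatedly. The result is a theta graph, a figure eight, or two cycles joined by a path. In each case it consists of a path on $j\le4r+1$ nodes and two further edges. The expected number of such subgraphs is at most
$$\sum_{j\le4r+1}j^4N^jq^{j+1}\le(4r+1)^5\frac{(Nq)^{4r+2}}N\to0,$$
because $r\log(Nq)\lesssim\log^{5/6}N$. This gives (AS1).

Take $\sigma$ and $\pi_0$ from Theorem 2, and then $c_0$ from Theorem 1. Both theorems apply with $\pi_1=\min\{1/4,\pi_0,c_0^2\}$. If $\hat C=C_{\mathcal O}$, the right side of (6) is zero, and the constraint in (3) fixes the scale. ∎

## Appendix E: Proof of Theorem 3

Constants here may depend on $d$, $\sigma$, and the response. Fix $m=\lfloor O/8\rfloor$ observed nodes as sources. Join each source in turn to an unused observed non-source whose distance from it, in the current graph, exceeds $2r+1$. For large $O$, each step has at least $O-2m-d^{2r+2}\ge O/2$ choices. We obtain at least $(O/2)^m$ matchings, and each keeps the girth above $2r+1$.

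At most $2^mO^{m/2}$ matchings differ from a given one at fewer than $m/2$ sources. A greedy selection therefore gives at least $(\sqrt O/4)^m$ matchings, any two of which differ at $m/2$ sources or more.

Add each selected matching to $S^0$ with weight $t=c'\sqrt{(\log O)/R}\le c'$. For small $c'$, assumptions (AS1)–(AS4) continue to hold. The GSO changes by $t$ in spectral norm, so $B$ changes by $\lesssim t$. Hence $\sigma_{\min}(B)\ge\sqrt\sigma$, and $\xi=0$ by (7).

All the observed blocks have the same $\ell_1$ norm, which is at most $\sqrt d\,O$. Any two are at $\ell_1$ distance at least $2tm$. Their separation in $\operatorname{err}$ is therefore $\gtrsim t$.

Any two of the covariances satisfy $C_1,C_2\succeq I$. The Kullback–Leibler divergence between the corresponding samples, even with all nodes observed, is at most
$$\tfrac R2\|C_1-C_2\|_F^2\lesssim Rt^2m=c'^2\,m\log O.$$
The logarithm of the number of models is at least $(m/4)\log O$ for large $O$. For small $c'$, Fano's inequality shows that every test among these models errs with probability at least $1/2$ on one of them. Every estimator thus has expected error $\gtrsim t$ on some model. ∎
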